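# ON FARKAS TYPE EQUATIONS THAT NEED NO REGULARITY CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study equations formed from convex cones, closed or not, in dual pairs of real vector spaces. The operations allowed are sum, difference, intersection, polarity, and image and preimage under weakly continuous linear mappings and their adjoints. The mappings are assumed to form a finite diagram without directed cycles. We show that a finite computation decides whether such an equation always holds. If it does not, then it fails in any prescribed infinite-dimensional Banach spaces, with nuclear mappings. The usual formal rule for polars turns out to be complete for sums and intersections, but not once differences are admitted.

**Key words:** Farkas type theorems, non-closed convex cones, polarity, nuclear operators, decidability.

**Classification:** 47A05, 46A20, 52A07, 03B25

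---

## 1. Introduction

For convex cones $P,Q$ and a weakly continuous linear mapping $A$, the equations

$$(A'^{-1}(P^o)\cap Q^o)^o=\overline{AP+Q},\tag{1}$$

$$(P\cap A^{-1}Q)^o=\overline{P^o+A'(Q^o)},\tag{2}$$

$$(P\cap A^{-1}Q)^o=P^o+A'(Q^o)\tag{2'}$$

behave in three different ways. The first is always true. The second is true for closed cones. The third needs a regularity condition even then. Schirotzek [11] treated them together, taking (1) as the common source and paying particular attention to non-closed sets.

Later work has refined the conditions under which such equations hold (see, e.g., [3]). We ask a different question. *Among all equations that can be written with these operations, which ones are always true, as (1) is? Does the answer depend on the spaces, and are the rules behind (1) enough to prove them all?*

Theorem 1 gives a finite criterion. It uses polyhedral cones in finite-dimensional spaces, but polars are taken with respect to several bilinear forms at once.

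Our main result is Theorem 2. It concerns convex cones and finitely many mappings which form no directed cycle. For these, the criterion characterizes the equations valid in all dual pairs, and any one choice of infinite-dimensional Banach spaces satisfies exactly the same equations. Thus an algorithm tells whether a proposed equation behaves like (1), like (2) or like (2′). The class of all finite-dimensional spaces would give a different answer.

Theorem 3 deals with formal derivations. For sums, intersections and polars, one rule suffices in addition to the lattice axioms. When differences are admitted, there is a valid law which the usual rules for polars do not yield, and we write it down.

## 2. Notation and terminology

Vector spaces are real. A *cone* is convex and contains $0$; it need not be closed.

Fix a finite directed graph $\Gamma$ without directed cycles. Parallel arrows are allowed. For (1)–(2′), $\Gamma$ consists of a single arrow. The graph $\Gamma'$ has a new vertex $i'$, called *opposite* to $i$, for each vertex $i$, and an arrow $A':j'\to i'$ for each arrow $A:i\to j$.

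A *left system* $X$ consists of vector spaces $X_i$ and linear mappings $A:X_i\to X_j$, one for each vertex and arrow of $\Gamma$. A *right system* is defined likewise over $\Gamma'$. A homomorphism is a family of linear mappings commuting with the arrows. Subsystems, quotients and direct sums are formed at each vertex. The *free* system on a generator at $i$ has the paths starting at $i$ as a basis, so it is finite-dimensional.

A *pairing* $\beta$ of a left system $X$ and a right system $Y$ is a family of bilinear forms on the products $X_i\times Y_{i'}$ with $\beta(Ax,v)=\beta(x,A'v)$. We put $\beta(u,x)=\beta(x,u)$, so that the two sides play symmetric roles.

Every *term* is located at a vertex of $\Gamma$ or $\Gamma'$. At each vertex there are variables $P,Q,\dots$ and a constant $U$ for the whole space. From these we form

$$q+r,\qquad q\cap r,\qquad -q,\qquad Aq,\qquad A^{-1}q,\qquad q^o,$$

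whenever the vertices fit. Here $A$ is an arrow of $\Gamma$ or $\Gamma'$, and the *polar term* $q^o$ lies at the vertex opposite to that of $q$. The *depth* $\nu(q)$ is the greatest number of nested polar signs in $q$.

A *model* $M$ consists of a left system, a right system, a set $\mathfrak B$ of pairings between them, and a cone $M[P]$ for each variable. The cone $M[r]$ is the value of the term $r$ when polars are defined by

$$C^o=\{u\mid \beta(x,u)\le0\text{ for all }x\in C,\ \beta\in\mathfrak B\}.$$

The model is *separated* if $M[U^o]=\{0\}$ at every vertex. It is *polyhedral* if its spaces are finite-dimensional, $\mathfrak B$ is finite and the cones $M[P]$ are finitely generated. In that case all $M[r]$ are finitely generated.

A separated model with one pairing is simply a family of dual pairs, weakly continuous linear mappings and cones. An inclusion or equation between terms is called *unconditional* if it holds in all such models. In them, $q^{oo}$ is the weak closure of $q$ and $U^o$ is $\{0\}$. The hypothesis that $P$ is closed, or is a subspace, can therefore be expressed by substituting $P^{oo}$, or $P\cap(-P)$, for $P$.

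An *evaluation* on a system $X$ assigns a cone $X[r]$ to each term on the side of $X$. It must assign the whole space to $U$ and commute with all operations other than polarity. Induction on terms gives the following observation.

**(R)** If a homomorphism between evaluated systems maps $X[r]$ into $\hat X[r]$ for all variables and all polar terms of depth at most $n$, then it does so for all terms of depth at most $n$.

We shall also use Hoffman's theorem [4]. If $C=\{z\mid f_1(z)\le0,\dots,f_k(z)\le0\}$ for linear forms $f_j$ on a finite-dimensional normed space, then there is a constant $c$ with $\operatorname{dist}(z,C)\le c\max_j f_j(z)^+$ for all $z$. For polyhedral cones this gives, with suitable constants,

$$\operatorname{dist}(z,C_1\cap C_2)\le c\,(\operatorname{dist}(z,C_1)+\operatorname{dist}(z,C_2)),\qquad \operatorname{dist}(z,A^{-1}C)\le c\operatorname{dist}(Az,C).\tag{3}$$

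## 3. Results concerning polyhedral models

We first describe a general element of a term $s$. It is given by a finite-dimensional system $W_s$, a vector $g_s$ in it, and a finite list of *premises*. A premise is a pair $(y,a)$, where $y$ is a vector of $W_s$ and $a$ is a variable or a polar term.

- If $s$ is a variable or a polar term, $W_s$ is free on $g_s$ and has the single premise $(g_s,s)$. For $s=U$ it is free on $g_s$ and has no premise.
- For $s=q+r$, take $W_s=W_q\oplus W_r$ and $g_s=g_q+g_r$.
- For $s=q\cap r$, factor $W_q\oplus W_r$ by the subsystem generated by $g_q-g_r$, and let $g_s$ be the class of $g_q$.
- For $s=-q$ or $s=Aq$, take $W_s=W_q$ and $g_s=-g_q$ or $g_s=Ag_q$.
- For $s=A^{-1}q$, adjoin a free generator $g_s$ to $W_q$ and factor by the subsystem generated by $Ag_s-g_q$.

In the last four cases the premises are inherited. Every premise $(y,r^o)$ of $W_s$ thus satisfies $\nu(r)<\nu(s)$.

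A *realization* of $W_s$ in an evaluated system $X$ is a homomorphism $h:W_s\to X$ such that $hy\in X[a]$ for each premise $(y,a)$.

**Lemma 1.** *A vector $x$ belongs to $X[s]$ if and only if $x=hg_s$ for some realization $h$.*

*Proof.* A homomorphism on a free system is given by an arbitrary image of the generator. One on a direct sum is a pair of homomorphisms. One on a quotient is a homomorphism which annihilates the imposed relation. Applying these facts to the five cases proves the assertion by induction on $s$. ∎

Next we define an evaluation on every $W_s$. At the same time we define a cone $\mathcal B(s,q)=\mathcal B(q,s)$ of pairings of $W_s$ and $W_q$, for any terms $s,q$ on different sides.

For a variable $P$, let $W_s[P]$ be the cone generated by all $y$ such that $(y,P)$ is a premise. Let $\mathcal B(s,q)$ consist of the pairings satisfying

$$\begin{aligned}\beta(y,W_q[r])&\le0\quad\text{for each premise }(y,r^o)\text{ of }W_s,\\ \beta(W_s[r],v)&\le0\quad\text{for each premise }(v,r^o)\text{ of }W_q.\end{aligned}\tag{4}$$

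Finally, put

$$W_s[q^o]=\{x\mid\beta(x,g_q)\le0\text{ for all }\beta\in\mathcal B(s,q)\}.\tag{5}$$

This defines $W_s[t]$ by recursion on $\nu(s)+\nu(t)$, since the cones in (4) have a smaller sum of depths than the cone in (5). All the systems are defined over the rationals, and all the cones are rational polyhedral cones. Hence each $W_s[t]$ can be computed by finitely many Fourier–Motzkin eliminations.

**Lemma 2.** *In any model $M$, every realization $h$ of $W_s$ maps $W_s[t]$ into $M[t]$.*

*Proof.* We use induction on $\nu(s)+\nu(t)$. The assertion is clear for variables, so by (R) we may assume that $t=q^o$.

Let $x\in W_s[q^o]$, $u\in M[q]$ and $\beta\in\mathfrak B$. By Lemma 1, $u=kg_q$ for a realization $k$ of $W_q$. For a premise $(y,r^o)$ of $W_s$ we have $hy\in M[r^o]$, while $kW_q[r]\subset M[r]$ by induction. Thus $\beta(h\,\cdot,k\,\cdot)$ satisfies the first line of (4). The second line follows in the same way. Now (5) gives $\beta(hx,u)\le0$. ∎

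In (5), only the single element $g_q$ was tested. The next lemma shows that this loses nothing.

**Lemma 3.** (i) *$g_s\in W_s[s]$ for every term $s$.*

(ii) *If $\beta\in\mathcal B(s,p)$, $x\in W_s[q^o]$ and $u\in W_p[q]$, then $\beta(x,u)\le0$.*

*Proof.* (i) Use induction on $\nu(s)$. If $(y,r^o)$ is a premise, then $g_r\in W_r[r]$, and (4), (5) give $y\in W_s[r^o]$. So the identity is a realization of $W_s$ in itself, and Lemma 1 applies.

(ii) Use induction on $\nu(q)$, for all $s,p$ and for both sides at once. Choose a realization $h:W_q\to W_p$ with $hg_q=u$, and consider the following statements.

$(S_n)$ $\quad hW_q[r]\subset W_p[r]$ whenever $\nu(r)\le n$.

$(T_n)$ $\quad\beta(\cdot,h\,\cdot)\in\mathcal B(t,q)$ whenever $\nu(t)\le n$ and $\beta\in\mathcal B(t,p)$.

Statement $(S_0)$ holds by (R).

Assume $(S_n)$, and let $t,\beta$ be as in $(T_n)$. For a premise $(y,r^o)$ of $W_t$ we get $\beta(y,hW_q[r])\le0$ from $(S_n)$ and (4). For a premise $(v,r^o)$ of $W_q$ we have $hv\in W_p[r^o]$ and $\nu(r)<\nu(q)$. The induction hypothesis then gives $\beta(W_t[r],hv)\le0$. This proves $(T_n)$.

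Assume $(T_n)$, and let $v\in W_q[t^o]$ with $\nu(t)\le n$. By $(T_n)$ and (5), $\beta(g_t,hv)\le0$ for every $\beta\in\mathcal B(t,p)$. Hence $hv\in W_p[t^o]$, and (R) gives $(S_{n+1})$.

Thus all $(T_n)$ hold. For the given $\beta$ it follows that $\beta(\cdot,h\,\cdot)\in\mathcal B(s,q)$, and so $\beta(x,hg_q)\le0$ by (5). ∎

Let $r^*$ be the term obtained from $r$ by replacing, recursively, each variable $P$ by $P+U^o$ and each image $Aq$ by $Aq^*+U^o$.

**Theorem 1.** *For terms $s,t$ at the same vertex, the following statements are equivalent:*

(a) *$s\subset t$ holds in every separated model.*

(b) *$s\subset t$ holds in every separated polyhedral model.*

(c) *$g_{s^*}\in W_{s^*}[t^*]$.*

*Proof.* In a separated model, $r$ and $r^*$ have the same value. Therefore (c) implies (a) by Lemmas 1 and 2. Clearly (a) implies (b).

Suppose that (c) fails. Let $T$ be the set of all subterms of $s^*$ and $t^*$. Form a model $M$ whose left and right systems are the direct sums of the $W_p$, $p\in T$, on the respective sides. Put $M[P]=\bigoplus_pW_p[P]$. For each $p,q\in T$ on different sides, take finitely many generators of $\mathcal B(p,q)$ and extend them by zero on the other summands. These pairings make up $\mathfrak B$. We claim that

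$$M[r]=\bigoplus_pW_p[r]\qquad(r\in T).$$

In the induction on $r$, only the case $r=q^o$ needs an argument. There the inclusion $\supset$ is Lemma 3 (ii). The inclusion $\subset$ follows from (5), because $W_q$ is one of the summands and $g_q\in M[q]$ by Lemma 3 (i). This proves the claim, and hence $g_{s^*}\in M[s^*]\setminus M[t^*]$.

It remains to make the model separated. The spaces $M[U^o]$ consist of the vectors annihilated by all pairings, and they form a subsystem on each side. Factor them out and replace each $M[P]$ by its image. This gives a separated polyhedral model $\dot M$.

By induction on $r$, the cone $M[r^*]$ is the full preimage of $\dot M[r]$ under the quotient mapping. Indeed, this property passes to sums, intersections, negatives, preimages and polars. For variables and images it is ensured by the added summand $U^o$. Thus $s\subset t$ fails in $\dot M$. ∎

For lattices of submodules, without polarity, testing an identity on a general element is the method of Hutchinson and Czédli [6]. Lemma 1 is its counterpart for cones. Lemma 3 plays the role of Gentzen's cut elimination, or of the transitivity argument in Whitman's treatment of free lattices [13]. What is added here is the treatment of polars through the cones of bilinear forms (4).

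## 4. Results concerning Banach spaces

We have to replace several pairings by a single one, and to do so inside given Banach spaces. The following embedding lemma prepares this. Vectors at vertices which are not opposite are regarded as orthogonal.

**Lemma 4.** *Let $X,Y$ be a left and a right system of at most countable dimension, with a separated pairing $\langle\cdot,\cdot\rangle$. Let $D\subset X$ and $D'\subset Y$ generate mutually orthogonal subsystems. Suppose that each vector of $Y$ is orthogonal to all but finitely many members of $D$, and likewise for $X$ and $D'$.*

*Then, for any infinite-dimensional Banach spaces $E_i$, there are linear embeddings $X_i\to E_i$ and $Y_{i'}\to E_i'$ which preserve the pairing and have the following properties. Each $A$ extends to a nuclear operator whose adjoint extends $A'$, and every member of $D\cup D'$ has norm at most $1$.*

*Proof.* Let $S'$ be the annihilator of the subsystem generated by $D$, and let $S$ be the annihilator of $S'$. These are subsystems, each is the annihilator of the other, and $D\subset S$, $D'\subset S'$.

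At each vertex we construct biorthogonal algebraic bases $(e_k)$, $(f_k)$, $k=1,2,\dots$, possibly finite, such that each index is of one of two types:

$$\text{type I: } e_k\in S,\qquad\qquad\text{type II: } f_k\in S'.$$

Suppose that finitely many pairs have been chosen. The projections

$$\rho x=x-\sum\langle x,f_k\rangle e_k,\qquad \rho'u=u-\sum\langle e_k,u\rangle f_k$$

map $S$ into $S$ and $S'$ into $S'$, respectively. Given $x$ outside the span of the $e_k$, put $e=\rho x$. Choose $u$ with $\langle e,u\rangle=1$, taking $u\in S'$ if $e\notin S$. Then $(e,\rho'u)$ is an admissible new pair. A given vector of $Y$ can be absorbed in the same manner. Alternating these steps along countable spanning sets gives the bases.

Choose a biorthogonal sequence $(a_k,a_k')$ in $E_i\times E_i'$. For positive numbers $\lambda_k$, define the embeddings by

$$e_k\mapsto\lambda_ka_k,\qquad f_k\mapsto\lambda_k^{-1}a_k'.$$

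They preserve the pairing. An arrow $A:i\to j$ is extended by

$$x\mapsto\sum_{k,m}\langle Ae_k,f_m\rangle\,\lambda_m\lambda_k^{-1}\langle x,a_k'\rangle\,a_m ,$$

where $k$ runs over the indices at $i$ and $m$ over those at $j$. If this series is nuclear, then it extends $A$ and its adjoint extends $A'$, by biorthogonality. It therefore suffices to arrange that

$$|\langle d,f_k\rangle|\,\lambda_k\|a_k\|\le2^{-k},\qquad|\langle e_k,d'\rangle|\,\lambda_k^{-1}\|a_k'\|\le2^{-k}\qquad(d\in D,\ d'\in D'),\tag{6}$$

$$|\langle Ae_k,f_m\rangle|\,\lambda_m\lambda_k^{-1}\|a_k'\|\,\|a_m\|\le2^{-k-m}.\tag{7}$$

For an index of type I, (6) imposes finitely many upper bounds and nothing else. For an index of type II it imposes finitely many lower bounds and nothing else. The matrix $\langle Ae_k,f_m\rangle=\langle e_k,A'f_m\rangle$ has finitely many non-zero entries in each row and column. Its entry vanishes when $k$ is of type I and $m$ is of type II.

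Order the vertices so that all arrows point forward. Going forward, choose each $\lambda_m$ of type I small enough for (6) and for the inequalities (7) with $k$ of type I. Then, going backward, choose each $\lambda_k$ of type II large enough for (6) and for all inequalities (7) with this $k$. Each choice is subject to finitely many conditions, and together they give (6) and (7). ∎

**Theorem 2.** *Let $\Gamma$ be finite and without directed cycles. Fix an infinite-dimensional Banach space $E_i$, paired with its dual $E_i'$, for each vertex $i$. For terms $s,t$ at the same vertex, the following statements are equivalent:*

(a) *The inclusion $s\subset t$ is unconditional.*

(b) *It holds in the pairs $(E_i,E_i')$ for all nuclear operators and all cones.*

(c) *It holds in every separated polyhedral model.*

(d) *$g_{s^*}\in W_{s^*}[t^*]$.*

*In particular, there is an algorithm which decides, given $\Gamma,s,t$, whether these statements hold.*

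*Proof.* Theorem 1 gives (c)⇒(d)⇒(a), and (a)⇒(b) is trivial. To prove (b)⇒(c), let $M$ be a separated polyhedral model in which $s\subset t$ fails. Denote its systems by $X,Y$ and its pairings by $\beta_1,\dots,\beta_\kappa$. Put $\beta_0=0$ and fix norms $|\cdot|$ on its spaces.

*Step 1. A single pairing.* Let $\tilde X,\tilde Y$ be the systems of finitely supported sequences in $X,Y$, with $|x|=\sum|x_m|$. Let $X^n,Y^n$ be the subsystems supported in the first $n$ places. Let $\tilde M[r]$ consist of the sequences whose entries all lie in $M[r]$. This is an evaluation on each side.

Put $n_l=(\kappa+1)^{l-1}$. We build an infinite matrix $\gamma(m,n)$ with entries in $\{0,\dots,\kappa\}$, starting from $\gamma(1,1)=0$. Suppose that its $n_l\times n_l$ corner has been chosen. For each $m\le n_l$ and $1\le j\le\kappa$, append a column and a row whose first $n_l$ entries are $j$ in place $m$ and $0$ elsewhere. Fill the rest of the new corner with zeros. Define

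$$\langle x,u\rangle=\sum_{m,n}\beta_{\gamma(m,n)}(x_m,u_n).$$

Given $m\le n_l$, $1\le j\le\kappa$ and $u\in Y$, we can put $u$ in a single place to obtain $\tilde u\in Y^{n_{l+1}}$ with

$$\langle z,\tilde u\rangle=\beta_j(z_m,u)\qquad\text{for all }z\in X^{n_l}.\tag{8}$$

Hence $Y^{n_{l+1}}$ separates the points of $X^{n_l}$. The same holds with the sides interchanged, so the new pairing is separated.

*Step 2. The embedding.* Let $l$ be odd. At each vertex take a basis $(b)$ of $X^{n_l}$ and biorthogonal vectors $b^*\in Y^{n_{l+1}}$. Put

$$\pi_lx=\sum_b\langle x,b^*\rangle b,\qquad\pi_l'u=\sum_b\langle b,u\rangle b^*.$$

Let $Z_l$ be the annihilator of $X^{n_l}$ in $Y^{n_{l+1}}$. It is a finite-dimensional subsystem. Choose a finite set $D_l\subset Z_l$ whose convex hull, at each vertex, contains all the vectors

$$l\,n_l\,(u-\pi_l'u),\qquad u\in Y^{n_{l+1}},\ |u|\le1.$$

For even $l$, do the same with the sides interchanged.

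If $l<l'$ have different parity, then $Z_l$ is supported in the first $n_{l'}$ places, and so it is orthogonal to $Z_{l'}$. For the same reason, a fixed vector is orthogonal to all but finitely many of the $Z_l$ on the other side. Lemma 4 therefore applies to $D=\bigcup_{l\text{ even}}D_l$ and $D'=\bigcup_{l\text{ odd}}D_l$. We identify $\tilde X$ and $\tilde Y$ with their images, keeping the notation $|\cdot|$ for the old norms.

For odd $l$ the formula for $\pi_l$ now makes sense on all of $E_i$, and

$$|\langle x-\pi_lx,u\rangle|=|\langle x,u-\pi_l'u\rangle|\le\frac{\|x\|\,|u|}{l\,n_l}\qquad(x\in E_i,\ u\in Y^{n_{l+1}}).\tag{9}$$

For even $l$ the corresponding statement holds on $E_i'$.

*Step 3. Control of the new vectors.* For a term $r$ at $i$, put

$$\Phi[r]=\{x\in E_i\mid\operatorname{dist}(\pi_lx,\tilde M[r])\to0\text{ as }l\to\infty,\ l\text{ odd}\}.$$

The distance refers to $|\cdot|$, so it is the sum of the distances of the entries from $M[r]$. At $i'$ use $E_i'$ and even $l$. We need three facts. They hold on both sides, and we prove them on the left. The constants implied by $O(\cdot)$ do not depend on $l$ or $m$.

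(A) *$|\pi_lAx-A\pi_lx|\to0$ for each $x\in E_i$.*

For $z=\pi_lAx-A\pi_lx$ we have

$$\langle z,\tilde u\rangle=\langle\pi_lAx-Ax,\tilde u\rangle+\langle x-\pi_lx,A'\tilde u\rangle .$$

By (8) and (9), $|\beta_j(z_m,u)|=O(1/(ln_l))$ uniformly for $|u|\le1$. As $M$ is separated and finite-dimensional, $|z_m|=O(1/(ln_l))$. Summing over $m\le n_l$ gives $|z|=O(1/l)$.

(B) *If $\langle x,\tilde M[q]\rangle\le0$, then $x\in\Phi[q^o]$.*

Let $u$ be one of the finitely many generators of $M[q]$. Then $\tilde u\in\tilde M[q]$, so (8) and (9) give

$$\beta_j((\pi_lx)_m,u)\le\|x\|\,|u|/(ln_l).$$

The forms $\beta_j(\cdot,u)$ define $M[q^o]$. By Hoffman's theorem, each entry of $\pi_lx$ has distance $O(1/(ln_l))$ from $M[q^o]$. It remains to sum over $m\le n_l$.

(C) *If $x\in\Phi[q]$ and $u\in\tilde M[q^o]$, then $\langle x,u\rangle\le0$.*

The form $\langle\cdot,u\rangle$ is non-positive on $\tilde M[q]$. It is also bounded for $|\cdot|$, since there are only finitely many $\beta_j$. Hence $\limsup\langle\pi_lx,u\rangle\le0$. By (9), $\langle\pi_lx,u\rangle\to\langle x,u\rangle$.

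*Step 4. The counterexample.* Let $N$ be the model consisting of the pairs $(E_i,E_i')$, the nuclear operators from Step 2, and the cones $N[P]=\tilde M[P]$. We show by induction on $r$ that

$$\tilde M[r]\subset N[r]\subset\Phi[r].\tag{10}$$

For $U$ this is trivial. For variables it holds because a finitely supported vector is fixed by $\pi_l$ for large $l$.

The first inclusion is preserved by all operations other than polarity. The second is preserved by sums and negatives because $\pi_l$ is linear. It is preserved by intersections, images and preimages in view of (A) and of (3), applied to each entry.

For polars, the induction hypothesis together with (C) and (B) gives

$$\tilde M[q^o]\subset\Phi[q]^o\subset N[q]^o\subset\tilde M[q]^o\subset\Phi[q^o],$$

where the three middle polars are taken in the Banach pair. This proves (10).

Take $g\in M[s]\setminus M[t]$. By (10), the vector $(g,0,0,\dots)$ belongs to $N[s]$. Its distance from $\tilde M[t]$ is positive, since $M[t]$ is closed. So it lies outside $\Phi[t]$, and hence outside $N[t]$. Thus (b) fails. ∎

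As an illustration, let $\Gamma$ have one vertex. Pair $\mathbb R^2$ with $\mathbb R^3$ by the four forms $x_1u_1$, $x_2u_2$, $x_1u_3$, $x_2u_3$, and let $P,Q$ be the two axes of $\mathbb R^2$. Then $P^{oo}=P$ and $Q^{oo}=Q$, but

$$P^o+Q^o=\{u\mid u_3=0\}\ne\mathbb R^3=(P\cap Q)^o.$$

This is a finite certificate for the familiar fact that closedness does not suffice for (2′).

Identities of convex sets in a fixed finite dimension were studied by Huhn and by Bergman (see [1]). Rules for closed cones with polarity in $\mathbb R^n$ are considered in [7]. Finite-dimensional spaces cannot take the place of the Banach spaces in (b), even if all dimensions are allowed. Consider the equation

$$((P+Q_1)\cap(P+Q_2))^o=((\bar P+Q_1)\cap(\bar P+Q_2))^o.\tag{11}$$

In finite dimensions, a relative interior point $z$ of $P$ satisfies $\bar P+\varepsilon z\subset P$ for all $\varepsilon>0$. The two intersections therefore have the same closure, and (11) holds.

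In an infinite-dimensional Banach space, take a subspace $P$ and vectors $p\in\bar P\setminus P$, $y\notin\bar P$. For $Q_1=\mathbb Ry$ and $Q_2=\mathbb R(y+p)$, the intersections are $P$ and $\bar P+\mathbb Ry$. So (11) fails.

Two limits of Theorem 2 should be noted. First, the algorithm cannot be extended to implications between equations. Subspaces are values of terms, and it is undecidable which implications between lattice equations hold for the subspaces of all real vector spaces (Hutchinson [5]; see also Lipshitz [8]).

Secondly, [11] allows one of the sets not to be a cone, whereas the equivalence of (a) and (c) needs cones. For convex sets containing $0$, with polars defined by the bound $1$, every dual pair satisfies

$$(P+Q)^o\subset(4P)^o+(4Q)^o.$$

Indeed, let $a,b$ be the suprema of $u\in(P+Q)^o$ on $P,Q$. If $a+b>0$, split $u$ in the ratio $b:a$ and use $4ab/(a+b)\le a+b\le1$; the case $a+b=0$ is trivial. But the inclusion fails for the two forms $x_1u,x_2u$ on $\mathbb R^2\times\mathbb R$, when $P,Q$ are the segments $[-1,1]$ on the axes. We leave decidability for general convex sets open.

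## 5. Formal derivation of Farkas type equations

The usual rules for calculating with polars are

$$q\subset r^o\iff r\subset q^o,\tag{12}$$

$$(Aq)^o=A'^{-1}(q^o),\qquad(-q)^o=-q^o.\tag{13}$$

Together with the lattice axioms, (12) implies that polarity reverses order and that $(q+r)^o=q^o\cap r^o$. If closure is read as the bipolar, then (1) follows by (13). This is the proof in [11].

Now let $\Gamma$ have one vertex. We use a cone version of the classical construction of the harmonic conjugate:

$$H(C_1,C_2,C_3,C_4)=(C_1-C_2)\cap\big[((C_1-C_3)\cap(C_4-C_2))+((C_1-C_4)\cap(C_3-C_2))\big].$$

For left variables $P_j$ and right variables $Q_j$, put

$$p=H(P_2,P_1,P_3,P_4),\qquad q=H(Q_0,-Q_1,Q_3,Q_4).$$

**Theorem 3.** (i) *Consider terms built from variables by sums, intersections and polars only. If an inclusion, or an implication from finitely many inclusions to another, holds in all dual pairs, then it follows from the lattice axioms and* (12).

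(ii) *The inclusion*

$$((P_1\cap q^o)+P_2)\cap(P_3+P_4)\subset\Big(Q_0\cap\big[(Q_1\cap p^o)+(P_2^o\cap(Q_3+Q_4))\big]\Big)^o\tag{14}$$

*is unconditional. However, it fails for suitable cones in two copies of $\mathbb R^3$ when polarity is replaced by another operation satisfying* (12) *and* (13). *Hence it does not follow from these rules and true statements about cones that do not involve polarity.*

*Proof.* (i) Let $L,L'$ be countable lattices with mappings $a\mapsto a^o$ in both directions satisfying (12). It suffices to embed them into the cones of a dual pair so that joins, meets and $^o$ become sums, intersections and polars. The assertion then follows by taking the pair $L,L'$ presented by the variables and the hypotheses.

A *stage* consists of finite-dimensional spaces $X,Y$, a possibly degenerate bilinear form, and finitely many vectors labelled by elements of $L$ and $L'$, respectively. Let $X(a)$ be the cone generated by the vectors with label at most $a$, and define $Y(b)$ likewise. We require that $X(\cdot)$ and $Y(\cdot)$ preserve meets, and that $\langle X(a),Y(a^o)\rangle\le0$ for all $a$. By (12), these requirements are symmetric in $X$ and $Y$.

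We may adjoin to $X$ a new basis vector $y$, acting on $Y$ as a linear form $w$, in three ways.

(α) The form $w$ is arbitrary, and $y$ has no label.

(β) The form $w$ is non-positive on $Y(a^o)$, and $y$ has the label $a$.

(γ) A vector $x\in X(a\vee b)$ is given. It is non-positive on $Y(a^o)\cap Y(b^o)$. Since (2′) holds for polyhedral cones, $x$ acts as $w+w'$ with $w\le0$ on $Y(a^o)$ and $w'\le0$ on $Y(b^o)$. We label $y$ by $a$ and $x-y$ by $b$.

Each step preserves the required inequalities. In case (γ), let $z$ belong to the old space. Then $z+\lambda y$ lies in the new cone for $c$ exactly when, in terms of the old cones,

$$\begin{cases}z\in X(c)&\text{if }\lambda=0,\\ a\le c\text{ and }z\in X(c)&\text{if }\lambda>0,\\ b\le c\text{ and }z+\lambda x\in X(c)&\text{if }\lambda<0.\end{cases}$$

Indeed, if both new generators occur in a representation, then $x\in X(c)$, and one of them can be eliminated. In case (β) only the first two lines occur, and in case (α) only the first. Consequently meets are preserved, and the cones do not change on the old space.

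Start with zero spaces. In round $n$, keep $Y$ fixed and apply (α) to a basis of $Y^*$. For all $a,b$ among the first $n$ elements of $L$, apply (β) to $w=0$ and to finitely many generators of the polar of $Y(a^o)$ in $Y^*$. Also apply (γ) to the generators that $X(a\vee b)$ had at the start of the round. Then do the same with the sides interchanged.

The unions of the spaces form a dual pair by (α). The unions of the cones preserve meets. They take joins to sums by (γ), and $^o$ to polarity by (β) and the finite-dimensional bipolar theorem. Finally, a vector added in (β) belongs to the cone for $c$ only if $a\le c$. So we have an embedding.

(ii) If $c_j\in C_j$ and $c_1+c_2=c_3+c_4$, then

$$c_1-c_2=(c_1-c_3)+(c_3-c_2)\in H(C_1,C_2,C_3,C_4).$$

If moreover $C_j=\mathbb Rc_j$ and $c_1,c_2,c_3$ are independent, then the two summands in $H$ are the lines through $c_1-c_3$ and $c_3-c_2$. In this case $H=\mathbb R(c_1-c_2)$.

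Let $x=x_1+x_2=x_3+x_4$ be decomposed as the left side of (14) prescribes. Let $u=u_1+u_2\in Q_0$, with $u_2=u_3+u_4$, be decomposed according to the cone under the outer polar sign. Then $x_2-x_1\in p$ and $u+u_1\in q$. Since $x_1\in q^o$, $u_1\in p^o$ and $u_2\in P_2^o$, we obtain

$$\langle x,u\rangle=\langle x_1,u+u_1\rangle+\langle x_2-x_1,u_1\rangle+\langle x_2,u_2\rangle\le0 .$$

This proves (14).

Now take spaces with bases $x_1,x_2,x_3$ and $u_1,u_2,u_3$. Define $x,x_4,u,u_4$ by the relations above, and put $P_j=\mathbb Rx_j$, $Q_0=\mathbb Ru$, and $Q_j=\mathbb Ru_j$ for $j=1,3,4$. Then $p=\mathbb R(x_2-x_1)$ and $q=\mathbb R(u+u_1)$. Write $y\perp v$ if $y=0$, or $v=0$, or $(y,v)$ belongs to one of the sets

$$P_1\times q,\qquad p\times Q_1,\qquad P_2\times\mathbb Ru_2 .$$

The three lines on each side are distinct, so every section of this relation is a subspace. Let $C^o$ now mean the set of vectors related by $\perp$ to all of $C$. This operation satisfies (12) and (13).

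We still have $x_1\in q^o$, $u_1\in p^o$ and $u_2\in P_2^o$. So $x$ lies in the left side of (14), and $u$ lies in the cone under the outer polar sign. But $x\perp u$ is false, and (14) fails. ∎

Wehrung and Semenova [12] embedded every lattice into the lattice of convex subsets of a vector space. The proof of (i) follows the same idea of adjoining summands freely; the polyhedral Farkas lemma is what allows a prescribed polarity to be carried along. The failure in (ii) rests on the fact that a relation with linear sections need not come from bilinear forms. Over finite fields this phenomenon is studied in [2]. The biorthogonalization used in Lemma 4 goes back to Mackey [9], and the matrix in the proof of Theorem 2 is built in the manner of Rado's universal graph [10].
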